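# The Cost of Exact Feasibility in Sequential Quadratic Programming with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonlinear programs with $m$ inequality constraints whose data are uniformly close, in Euclidean norms and up to third derivatives, to those of a well-conditioned convex quadratic program. On these problems Sequential Quadratic Programming (SQP) converges at a rate independent of $m$. We show that no deterministic method returning an exactly feasible point can do the same. At fixed accuracy, the optimal number of evaluations is $\Theta(\log\log m)$ if derivatives are available at infeasible points, $\Theta(\log m)$ if only constraint values are available there, and $\Theta(m^{1/6})$ if each evaluation stops at the first violated constraint. In the second case there is a threshold: a method allowed only a small multiple of $\log m$ infeasible evaluations needs $\Omega(m^{1/6})$ evaluations in all. Repeated second-order corrections attain the logarithmic bound. The algorithm of Lawrence and Tits, with identity or exact Hessians, can need polynomially many iterations.

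## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,\tag{P}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $g=(g_1,\dots,g_m):\mathbb R^n\to\mathbb R^m$. Write $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$ for the Lagrangian and $f^*$ for the optimal value. An *$\varepsilon$-solution* is a feasible point $x$ with $f(x)\le f^*+\varepsilon$.

Panier and Tits [12] showed that feasible iterates, descent and superlinear convergence can be combined at the price of three subproblems per iteration. With large problems in mind, Lawrence and Tits [8] reduced the work to one quadratic program (QP) and two least squares problems. Their algorithm, **FSQP′**, evaluates derivatives only at feasible points, but it looks outside the feasible set in two ways:

- Once per iteration it evaluates the constraints at a possibly infeasible point, to compute a second-order correction.
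- Its arc search tests trial points, and the implementation abandons a test at the first violated constraint.

The analysis in [8] is asymptotic for a fixed problem. It does not say whether so little work per iteration remains adequate as $m$ grows.

For methods that tolerate infeasibility, rates independent of problem size are classical; see the mesh independence results in [1, 5]. Among feasible methods, the moving balls method [3], safe barrier methods [14] and the method of [15] have guarantees expressed through regularity constants that may depend on $m$. Iterated second-order corrections are used in [7, 11] to restore feasibility. Lower bounds for constrained optimization, such as [6, 16], concern the dependence on the accuracy and on smoothness or conditioning constants. We know of no earlier lower bound in terms of $m$ for problems that SQP itself solves, to a fixed tolerance, in a bounded number of steps.

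Our goal is to find the exact order of this dependence. We use a class of uniformly regular problems whose nonlinearity is bounded by a small constant $\delta$. For fixed $\delta$ and fixed $\varepsilon\le1/8$, the worst-case number of evaluations needed by the best deterministic method is as follows.

| Information at an infeasible point | Evaluations |
|---|---|
| values and derivatives | $\Theta(\log\log m)$ |
| all constraint values, as for the correction in **FSQP′** | $\Theta(\log m)$ |
| constraints up to the first violated one, as in its arc search | $\Theta(m^{1/6})$ |

The last bound is attained without any infeasible evaluation.

Our main result refines the middle row. Let $\varepsilon=1/8$, and suppose that at most $K$ evaluations may be infeasible. There are absolute constants $c_1,C_1>0$ such that:

- if $(c_1\delta)^{K+1}\sqrt m\ge1$, then $\Omega((\delta\sqrt m)^{1/3})$ evaluations are needed, the same order as for $K=0$;
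- if $(C_1\delta)^{K+1}\sqrt m\le1$, then $K$ evaluations suffice in total.

So a budget of infeasible evaluations gains only a constant factor until it reaches order $\log m/\log(1/\delta)$, and then it removes the polynomial cost altogether. The two bounds on the critical value of $K+1$ have a ratio tending to one as $\delta\to0$.

Section 2 defines the problem class and two algorithms. Section 3 proves the lower and upper bounds. Section 4 gives a convex example on which **FSQP′**, with identity or exact Hessians and bending exponent $\tau\in(2,3)$, needs $\Omega(m^{1/(2\tau)})$ iterations however it is tilted. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2 Problem Class and Algorithms

Vector norms are Euclidean, and derivatives carry the induced multilinear operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $m\ge2$, $0<\varepsilon\le1/8$ and $0<\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. We set $s_+=\max\{s,0\}$ and define the unit vector
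$$e=m^{-1/2}(1,\dots,1)\in\mathbb R^m.$$

The class $\mathcal P(m,\delta)$ consists of the problems that satisfy the following.

**Assumption 1:** $f$ and $g$ are of class $C^3$, $g(0)\le0$ and $\|\nabla f(0)\|\le2$.

**Assumption 2:** For all $x$, $I\preceq\nabla^2f(x)\preceq2I$ and $\|D^3f(x)\|\le\delta$.

**Assumption 3:** $J=Dg(0)$ satisfies $I\preceq JJ^T\preceq4I$. For all $x$, each of $\|Dg(x)-J\|$, $\|D^2g(x)\|$ and $\|D^3g(x)\|$ is at most $\delta$.

The *full data* at $x$ are the values and the first two derivatives of $f$ and $g$. A *method* is deterministic. It is given $n,m,\delta,\varepsilon$ and the full data at $0$, evaluates adaptively chosen points, and returns a point that it need not have evaluated. Only evaluations are counted. A feasible evaluation always returns the full data. For an infeasible one we consider three oracles.

- $\mathsf D$ (derivatives) returns the full data.
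- $\mathsf V$ (values) returns the vector $g(x)$.
- $\mathsf A$ (aborted) reads the constraints in an order chosen by the method, and stops after the first violated one. It returns the value and the first two derivatives of each constraint read.

Given $w=(a,\lambda)$ and a margin $s\ge0$, define the *correction sequence* $z^i(w,s)=(x^i,\lambda^i)$ as follows. Set $z^0=w$, and let $z^{i+1}$ be the Karush-Kuhn-Tucker (KKT) pair of

$$\begin{array}{ll}\min_x&\frac12\langle x-a,\nabla^2_{xx}L(w)(x-a)\rangle+\langle\nabla f(a),x-a\rangle\\ \text{s.t.}&g(x^i)+Dg(a)(x-x^i)\le-se.\end{array}\tag{1}$$

Thus $z^1(w,0)$ is the ordinary SQP iterate, and each later term costs one evaluation of $g$. Repeating the correction in this way is not new [7, 11]. What matters here is the number of repetitions and the size of the margin.

**Algorithm RC** (repeated corrections)

*Step 0.* Set $w_0=(0,0)$ and $k=0$.

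*Step 1.* Set $q_k=4^{-2^k}$ and $i_k=1+\lceil2^{-k}\log_4(40\sqrt m)\rceil$.

*Step 2.* Set $w_{k+1}=z^{i_k}(w_k,10q_k^2)$. Increase $k$ and go to Step 1.

The second algorithm follows a path that enters the interior of the feasible set and then returns to the solution.

**Algorithm FP** (feasible path)

*Parameter:* an integer $M\ge2$. Put $t_k=\cos^2(\pi k/(2M))$ for $0\le k\le M-1$, and $t_{k+1}=t_k^{3/2}$ for $k\ge M-1$.

*Step 0.* Set $x_0=0$ and $k=0$.

*Step 1.* Form the second-order Taylor polynomials $\hat f,\hat g$ of $f,g$ at $x_k$.

*Step 2.* Let $x_{k+1}$ minimize $\hat f(x)-t_{k+1}\langle\nabla f(0),x\rangle$ subject to $\hat g(x)\le-t_{k+1}(1-t_{k+1})e$. Increase $k$ and go to Step 1.

## 3 Complexity Analysis

### 3.1 Lower Bounds

All our hard problems have variables $x=(u,y)\in\mathbb R\times\mathbb R^m$ and the form

$$f(x)=\tfrac12(u-1)^2+\tfrac12\|y+e\|^2,\qquad g(x)=\varphi(x)-y.\tag{2}$$

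The method may be told $f$ in advance. Call $\ell(x)=f(0)-f(x)=1-f(x)$ the *level* of $x$. We have $\ell\le1$ and $\nabla^2\ell=-I$, and

$$\ell(x)\ge0\quad\Longrightarrow\quad\|\nabla\ell(x)\|\le\sqrt2,\quad\|x\|\le3.\tag{3}$$

Call $\varphi$ *small* if it is $C^3$, $\varphi(0)=0$, $D\varphi(0)=0$, and its derivatives of orders one to three have norm at most $\delta/2$ everywhere.

**Lemma 1.** *If $\varphi$ is small, then (2) belongs to $\mathcal P(m,\delta)$, and every $\frac18$-solution has level greater than $\frac14$.*

*Proof.* The assumptions hold with $J=[\,0\ \ {-I}\,]$. The contraction $y\mapsto\varphi(1,y)$ has a fixed point $y$, and $\|y\|\le\delta(1+\|y\|)$. The point $(1,y)$ is feasible, so for $\delta\le1/10$,
$$f^*\le\tfrac12(1+\|y\|)^2\le\tfrac12(1-\delta)^{-2}<\tfrac58.$$
Hence $f<3/4$ at every $\frac18$-solution. □

We construct $\varphi$ by the resisting oracle technique of [10]. We start from $\varphi=0$ and add terms as the method runs, never changing an answer already given. The output is processed as one more evaluation, so a method making $N$ evaluations presents $N+1$ points. Every term has a factor $\rho=c_0\delta$, where $c_0\le1$ is a small absolute constant. An index $j$ is *unused* if no term has yet been added to $\varphi_j$.

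The next lemma makes a whole subspace infeasible with few constraints. Let $b_j$ be the unit vector with $\langle b_j,x\rangle=y_j$.

**Lemma 2.** *Let $v_1,\dots,v_t$ be orthonormal, and let $P_i$ be the orthogonal projection onto the span of $v_1,\dots,v_i$. Let $\kappa>0$ and $\omega_i\in(0,1]$, and let the indices $j_i^+,j_i^-$ satisfy $\|P_ib_{j_i^\pm}\|\le\kappa$. If some $x=P_tx\neq0$ satisfies*
$$y_{j_i^+}\ge\omega_i\langle v_i,x\rangle,\qquad y_{j_i^-}\ge-\omega_i\langle v_i,x\rangle,\qquad i=1,\dots,t,$$
*then $\kappa\prod_{i=1}^t(2/\omega_i)>1$.*

*Proof.* Scale so that $\|x\|=1$. Put $P_0=0$ and $r_i=\|x-P_ix\|$, so that $r_0=1$ and $r_t=0$. For $j=j_i^\pm$,
$$y_j=\langle P_ib_j,x\rangle+\langle b_j,x-P_ix\rangle\le\kappa+r_i.$$
Hence $|\langle v_i,x\rangle|\le(\kappa+r_i)/\omega_i$. Since $r_{i-1}\le r_i+|\langle v_i,x\rangle|$, we get $\kappa+r_{i-1}\le(2/\omega_i)(\kappa+r_i)$. Chaining these inequalities gives $\kappa+1\le\kappa\prod_i(2/\omega_i)$. □

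We will obtain the $v_i$ by orthogonalizing evaluated points, as in lower bounds for linear equations [9]. The added difficulty is that one feasible evaluation reveals a whole Jacobian. We therefore switch on each new term only above the levels of all feasible points seen so far.

**Theorem 1.** *There are absolute constants $c_1,c>0$ with the following property. Suppose that, on every problem in $\mathcal P(m,\delta)$, a method using $\mathsf V$ returns a $\frac18$-solution after at most $N$ evaluations, at most $K$ of which are infeasible. If*
$$(c_1\delta)^{K+1}\sqrt m\ge1,\tag{4}$$
*then $N\ge c(\delta\sqrt m)^{1/3}$. Moreover, whatever the value of $K$,*
$$N+1>\frac{\log\sqrt m}{\log(1/(c_1\delta))}.\tag{5}$$

*Proof.* Let $\Lambda=4\cdot96^4$ and $c_1=c_0/\Lambda$. Assume (4), and put
$$k=K+1,\qquad W=\frac1{32k},\qquad h=\Big(\frac5{\rho\sqrt m}\Big)^{1/3},\qquad\kappa=\sqrt{\frac{2k}m}.$$
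Then $\sqrt m\ge(\Lambda/\rho)^k$. It follows that $m\ge4k$ and $\rho\sqrt m\ge\Lambda^k\ge5(32k)^3$, so $h\le W$. Fix a smooth function $\beta$ supported in $[-1,1]$ with $\beta(0)=1$.

*The construction.* We maintain a frontier $F$, initially $0$. A new point $x$ of level $l$ is treated according to one of three cases.

(a) $l\le F+h$. Add nothing, and increase $F$ by $h$.

(b) $F+h<l\le F+W$. If no earlier point has level in $(l-h,l+h)$, choose an unused $j$ with $|y_j|\le3\sqrt{2/m}$ and set
$$\varphi_j=\rho h^3\beta((\ell-l)/h).$$
Otherwise add nothing. In either event increase $F$ by $2W$.

(c) $l>F+W$. Suppose this is the $t$-th occurrence of (c). Choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ such that $x=P_tx$. Put $a_t=F$, choose distinct unused indices $j_t^\pm$ with $\|P_tb_{j_t^\pm}\|\le\kappa$, and set
$$\varphi_{j_t^\pm}=\pm\rho(\ell-a_t)_+^4\,\langle v_t,\cdot\,\rangle.$$
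Increase $F$ by $2W$.

The oracle then answers using the updated $\varphi$. We stop at the output, at the $(N+1)$-th point or at the $k$-th infeasible point, whichever comes first.

*A point that causes a term to be added is infeasible.* We argue by induction over the points. By the induction hypothesis and the stopping rule, $t\le k$, and at least $m-2k\ge m/2$ indices are unused whenever one is needed. Suitable indices therefore exist, because $\|y\|\le3$ and $\sum_j\|P_tb_j\|^2\le k$.

In case (b), $\varphi_j(x)=5/\sqrt m>y_j$.

In case (c), suppose that $x$ is feasible. It is nonzero because $l>0$, so Lemma 2 applies with $\omega_i=\rho(l-a_i)^4$. We have $l-a_i\ge(t-i+1)W$. Using $\rho(iW)^4\le1$ for $i\le k$, and $k!\ge(k/3)^k$, we obtain
$$\prod_{i=1}^t\omega_i\ge\prod_{i=1}^k\rho(iW)^4\ge(\rho/96^4)^k.$$
Since $\kappa\le2^k/\sqrt m$, this gives $\kappa\prod_i(2/\omega_i)\le(\Lambda/\rho)^k/\sqrt m\le1$, contradicting Lemma 2.

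*Earlier answers do not change.* A term of type (b) vanishes with its derivatives at all earlier points, including the origin. A term of type (c) vanishes with its first three derivatives wherever $\ell\le a_t$. This covers the origin and all earlier points of types (a) and (b), since the frontier has reached or passed their levels. Earlier points of type (c) are infeasible, so only values were returned there. The new term is zero at those points because they are orthogonal to $v_t$.

*The final $\varphi$ is small.* The terms of type (b) occupy disjoint ranges of levels. By (3), their derivatives of order $q\le3$ are bounded by $C\rho h^{3-q}$. A term of type (c) is supported in $\|x\|\le3$, and its $q$-th derivative along unit vectors $\xi_1,\dots,\xi_q$ has absolute value at most
$$C\rho\Big(|\langle v_i,x\rangle|+\sum_{p=1}^q|\langle v_i,\xi_p\rangle|\Big).$$
By Bessel's inequality, the squares of these quantities sum over $i$ to at most $C\rho^2$. So $\varphi$ is small if $c_0$ is small enough.

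*The frontier moves little.* At most $k$ points cause a term to be added. If case (b) adds nothing, some earlier point has level in $(F,F+2W)$. That point is of type (c), and the frontier now passes it. Hence this too happens at most $k$ times. At the end,
$$F\le(N+1)h+4kW=(N+1)h+\tfrac18.$$

Suppose that $N+1\le1/(8h)$. Then every feasible point processed has level at most $1/4$. By Lemma 1, on the final problem the method either exceeds one of its two budgets or returns a point that is not a $\frac18$-solution. Therefore
$$N+1>\frac1{8h}\ge\frac1{8W}=4(K+1).\tag{6}$$
In particular $N\ge1/(16h)$, which is the first claim.

Finally, we may always take $K=N$. Then (6) is impossible, so (4) fails for $K=N$. This is (5). □

With aborted evaluations, the polynomial bound holds however many evaluations are infeasible. Since the method chooses the order, it may read almost every constraint before it meets a violated one. The proof therefore keeps a separate frontier for each constraint.

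Fix a smooth $\psi:\mathbb R\to\mathbb R$ with $\psi=0$ on $(-\infty,0]$, $\psi''>0$ on $(0,1)$ and $\psi'=1$ on $[1,\infty)$. It is convex and nondecreasing, and $\psi(s)\ge(s-1)_+$.

**Theorem 2.** *If a method using $\mathsf A$ returns a $\frac18$-solution of every problem in $\mathcal P(m,\delta)$ after at most $N$ evaluations, then $N+1\ge c(\delta\sqrt m)^{1/3}$.*

*Proof.* Let $M=\lfloor\frac14(\rho\sqrt m/3)^{1/3}\rfloor$, so that $M\le m$. The claim is trivial if $M=0$. Otherwise put $h=1/(4M)$, which gives $\rho h^3\ge3/\sqrt m$. Define the *ramps*
$$R_i(x)=\rho h^3\psi(\ell(x)/h-i),\qquad i=0,\dots,M-1.$$
Each ramp is initially *free* and may later be added to one component of $\varphi$. In a derivative of $R_i$ of order one to three, the terms involving $\psi'$ are at most $C\rho h^2$. The other terms are at most $C\rho$, and at each point they are nonzero for at most one $i$. Since $Mh^2\le1$, every assignment of ramps gives a small $\varphi$.

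Let $F_j\ge0$ be the highest level at which constraint $j$ has been read, counting the origin. Suppose it is about to be read at $x$. Let $\nu$ be the number of free ramps with $F_j\le ih<\ell(x)$. If $\nu\ge1$, take the one with the least index $i$. Then $\ell(x)/h-i>\nu-1$, so $R_i(x)\ge\rho h^3(\nu-2)$.

If $R_i(x)>y_j$, add $R_i$ to $\varphi_j$. No earlier answer changes, because $ih\ge F_j$. All ramps are nonnegative, so constraint $j$ is now violated and the evaluation ends. In all other cases add nothing and answer using the current $\varphi_j$. We then have
$$\nu\le2+|y_j|/(\rho h^3).$$

Let $\Phi$ be the number of pairs $(i,j)$ such that $R_i$ is free and $ih<F_j$. Initially $\Phi=0$, and reading constraint $j$ increases $\Phi$ by at most $\nu$. An evaluation at a nonpositive level leaves $\Phi$ unchanged. Any other evaluation assigns at most one ramp and has $\|y\|_1\le3\sqrt m$. It therefore increases $\Phi$ by at most
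$$M+2m+\frac{3\sqrt m}{\rho h^3}\le4m.$$

Suppose that the $T$-th point is feasible and has level greater than $1/4=Mh$. All constraints have been read there, and at least $M-T$ ramps are free. Thus $m(M-T)\le\Phi\le4mT$, that is, $T\ge M/5$. By Lemma 1, $N+1\ge M/5$. □

Even full information does not remove the dependence on $m$. The last construction is a chain that is revealed one link at a time, in the manner of [2, 4].

**Theorem 3.** *If a method using $\mathsf D$ returns a $\frac18$-solution of every problem in $\mathcal P(m,\delta)$ after at most $N$ evaluations, then $N\ge\log_5\log m-C_\delta$, where $C_\delta$ depends only on $\delta$.*

*Proof.* Put $T=N+1$. We may assume that $T\le\sqrt m/18$, since otherwise the claim is immediate. Let $\theta=(18T/m)^{1/2}\le m^{-1/4}$.

On receiving the $t$-th point, choose an unused index $j_t$ such that $|y_{j_t}|\le\theta$ at each of the first $t$ points that has positive level. This is possible because the squared norms of those points sum to at most $9T$, and at least $m/2$ indices are unused. Set
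$$\varphi_{j_1}=\rho\ell_+^4,\qquad\varphi_{j_t}=\rho\ell_+^4\,(y_{j_{t-1}}-\theta)_+^4\quad(t\ge2).$$
Each new term vanishes with its first three derivatives at the origin and at all earlier points. By (3), these derivatives are everywhere bounded by $C\rho$ for $t=1$, and by $C\rho|y_{j_{t-1}}|$ for $t\ge2$. The indices are distinct and $\|y\|\le3$ on the support, so $\varphi$ is small.

Let $\alpha=\rho/512$ and $p_i=\alpha^{5^{i-1}}$, and suppose that $\theta\le p_T$. If the $t$-th point were feasible with level above $1/4$, it would satisfy $y_{j_1}\ge2p_1$ and, by induction on $i\le t$,
$$y_{j_i}\ge2\alpha(y_{j_{i-1}}-\theta)_+^4\ge2\alpha p_{i-1}^4\ge2p_i.$$
This contradicts $y_{j_t}\le\theta$, so the method fails by Lemma 1. Hence $\alpha^{5^N}=p_T<\theta\le m^{-1/4}$. Taking logarithms twice proves the claim. □

### 3.2 Upper Bounds

We use a uniform version of Robinson's strong regularity argument [13]. Let $z=(x,\lambda)$, $G(z)=(\nabla_xL(z),g(x))$ and $B=\{z:\|z\|\le100\}$. Say that $z$ *solves* a map $\Gamma=(\Gamma_1,\Gamma_2)$ if
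$$\Gamma_1(z)=0,\qquad\Gamma_2(z)\le0,\qquad\lambda\ge0,\qquad\langle\lambda,\Gamma_2(z)\rangle=0.$$
Call $\Gamma$ *admissible* if $z\mapsto\Gamma(z)-DG(0)z$ is $\frac1{20}$-Lipschitz on $B$ and $\|\Gamma(0)-(0,g(0))\|\le5$.

**Lemma 3.** *Suppose Assumptions 1 through 3 hold. An admissible $\Gamma$ has exactly one solution $z[\Gamma]$ in $B$. If $\Gamma'$ is also admissible and $z'=z[\Gamma']$, then*
$$\|z[\Gamma]-z'\|\le20\,\|\Gamma(z')-\Gamma'(z')\|.\tag{7}$$

*Proof.* Let $H=\nabla^2f(0)$, and let $S(a,b)$ be the unique KKT pair of
$$\min\ \tfrac12\langle x,Hx\rangle+\langle a,x\rangle\quad\text{s.t.}\quad b+Jx\le0.$$
Consider two data pairs at distance $D$. Their KKT pairs satisfy $H\Delta x+J^T\Delta\lambda+\Delta a=0$ and $\langle\Delta\lambda,\Delta b+J\Delta x\rangle\ge0$. Hence
$$\|\Delta\lambda\|\le2\|\Delta x\|+D,\qquad\|\Delta x\|^2\le D\|\Delta x\|+D\|\Delta\lambda\|.$$
This gives $\|\Delta x\|\le4D$ and $\|\Delta\lambda\|\le9D$, so $S$ is $10$-Lipschitz. Also $S(0,g(0))=0$.

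The solutions of $\Gamma$ are the fixed points of $z\mapsto S(\Gamma(z)-DG(0)z)$. This map sends $B$ into itself and is a contraction with factor $\frac12$. Comparing two such maps gives
$$\|z[\Gamma]-z'\|\le\tfrac12\|z[\Gamma]-z'\|+10\|\Gamma(z')-\Gamma'(z')\|.\qquad□$$

For $w\in B$ let $G_w(z)=G(w)+DG(w)(z-w)$. For $\|a\|\le100$ define $Q_a$ like $G$, with $f$ and $g$ replaced by their second-order Taylor polynomials at $a$. By Assumptions 2 and 3, $DG$ is $C\delta$-Lipschitz on $B$, and $\|DQ_a-DG\|\le C\delta$ there. For $z\in B$,
$$\|G_w(z)-G(z)\|\le C\delta\|z-w\|^2,\qquad\|Q_a(z)-G(z)\|\le C\delta\|x-a\|^2.\tag{8}$$
So for small $\delta_0$ the maps $G$, $G_w$ and $Q_a$ are admissible, even after adding a constant vector of norm at most $2$.

Each of these is the KKT map of a problem whose Lagrangian is strongly convex in $x$ when $\|\lambda\|\le100$. Its solution in $B$ therefore gives the unique global minimizer of that problem. Write $z^*=(x^*,\lambda^*)=z[G]$. Then
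$$f(x)-f^*\le202\,\|x-x^*\|\qquad\text{for }\|x\|\le100.\tag{9}$$

**Lemma 4.** *Suppose Assumptions 1 through 3 hold. Let $w\in B$, $\|w-z^*\|\le r\le100$ and $0\le s\le\min\{1,r/40\}$. Then the correction sequence is well defined and lies in $B$. For $i\ge1$,*

(i) $\|z^i-z^*\|\le20s+C\delta r^2\le r$,

(ii) *$x^i$ is feasible if $r(40\delta r)^i\le s/\sqrt m$.*

*Proof.* Write $w=(a,\lambda)$ and $R(x)=g(x)-g(a)-Dg(a)(x-a)$. On the ball $\|x-a\|\le2r$, the map $R$ is bounded by $2\delta r^2\le1$ and is $2\delta r$-Lipschitz. If $\|z^i-z^*\|\le r$, then $x^i$ lies in this ball, and (1) reads
$$z^{i+1}=z[G_w+(0,se+R(x^i))].$$
Claim (i) follows by induction from (7) and (8), with $\Gamma'=G$.

By (7) again, $\|z^{i+1}-z^i\|\le40\delta r\|z^i-z^{i-1}\|$, and $\|z^1-z^0\|\le2r$. Therefore $\|R(x^i)-R(x^{i-1})\|\le r(40\delta r)^i$. The constraints of (1) give
$$g(x^i)\le-se+R(x^i)-R(x^{i-1}),$$
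which proves (ii). □

**Lemma 5.** *Suppose Assumptions 1 through 3 hold. There is an absolute constant $C_2$ such that, if $M^3\ge C_2\delta\sqrt m$, then every iterate of Algorithm **FP** is feasible and $\|x_k-x^*\|\le61\,t_k^{1/3}$.*

*Proof.* Put $s_k=t_k(1-t_k)$ and $\beta_k=s_{k+1}^{1/3}/M$. We first show that
$$t_k-t_{k+1}\le10\beta_k,\qquad s_k^2\le9s_{k+1}.\tag{10}$$
For $k\le M-2$ we have $\sqrt{s_{k+1}}=\frac12\sin(\pi(k+1)/M)\ge1/M$. The mean value theorem gives
$$t_k-t_{k+1}\le\frac\pi{2M}\Big(2\sqrt{s_{k+1}}+\frac\pi M\Big),\qquad\sqrt{s_k}\le\sqrt{s_{k+1}}+\frac\pi{2M},$$
and (10) follows. For $k\ge M-1$ it follows from $t_k\le\min\{\frac12,3/M^2\}$ and $s_{k+1}\ge\frac12t_k^{3/2}$. The second part of (10) implies $\beta_k^2\le3\beta_{k+1}$.

Let $b(t)=(-t\nabla f(0),\,t(1-t)e)$. On $[0,1]$ it has norm at most $2$ and is $3$-Lipschitz. By (7), the path $z(t)=z[G+b(t)]$ is $60$-Lipschitz, with $z(1)=0$ and $z(0)=z^*$. The iterates are the primal parts of $z_0=0$ and $z_{k+1}=z[Q_{x_k}+b(t_{k+1})]$.

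Put $E_k=\|z_k-z(t_k)\|$, so that $E_0=0$. By (7), (8) and (10),
$$E_{k+1}\le C\delta(E_k+600\beta_k)^2.$$
If $E_k\le\beta_k$ and $\delta_0$ is small, this is at most $\min\{\beta_k,\beta_{k+1}\}$. By induction, $E_k\le\beta_k$ and $\|x_{k+1}-x_k\|\le602\beta_k$ for all $k$. Taylor's theorem now gives, for every $j$,
$$g_j(x_{k+1})\le-\frac{s_{k+1}}{\sqrt m}+C\delta\,\frac{s_{k+1}}{M^3}\le0.$$
Finally, $\|x_k-x^*\|\le\beta_k+60t_k\le61\,t_k^{1/3}$. □

**Theorem 4.** *On $\mathcal P(m,\delta)$, an $\varepsilon$-solution can be found with*

(i) *$O(\log m+\log\log(1/\varepsilon))$ evaluations using $\mathsf V$,*

(ii) *$O(\log\log(m/\varepsilon))$ evaluations using $\mathsf D$,*

(iii) *$O((\delta\sqrt m)^{1/3}+\log\log(1/\varepsilon))$ evaluations, all feasible, using any of the three oracles.*

*Moreover, there is an absolute constant $C_1$ such that, if $(C_1\delta)^{K+1}\sqrt m\le1$, then $K$ evaluations using $\mathsf V$ suffice for a $\frac18$-solution.*

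*Proof.* For (i), run Algorithm **RC** and put $r_k=400q_k$. Then $r_0=100$ and $r_{k+1}=r_kq_k=r_k^2/400$, and the margin in Step 2 is $s=r_{k+1}/40$. For small $\delta_0$, Lemma 4(i) and induction give $\|w_k-z^*\|\le r_k$. Also $40\delta r_k\le q_k$ and $q_k^{i_k-1}\le1/(40\sqrt m)$. By Lemma 4(ii), the primal part of $w_{k+1}$ is feasible, so the full data are available there. By (9), $O(\log\log(1/\varepsilon))$ iterations suffice. Iteration $k$ costs $i_k$ evaluations, and summing proves (i).

For (ii), take ordinary SQP steps $w_{k+1}=z^1(w_k,0)$. The same induction gives
$$\|w_k-z^*\|\le400\cdot4^{-2^k}.\tag{11}$$
Once $r_k\le\min\{m^{-1/2},\varepsilon/202\}$, return the primal part of $z^1(w_k,r_k/40)$. By Lemma 4 and (9), it is an $\varepsilon$-solution.

For (iii), apply Lemma 5 with the least permitted $M$. After $M-1$ steps we have $t_k\le1/2$, and from then on $t_k$ decreases doubly exponentially.

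For the last claim, apply Lemma 4 with $w=0$, $r=100$ and a small absolute constant $s$. By (9), $f(x^{K+1})\le f^*+1/8$. The point $x^{K+1}$ is feasible if $100(4000\delta)^{K+1}\sqrt m\le s$, which the hypothesis ensures with $C_1=4\cdot10^5/s$. Computing it requires only $g(x^1),\dots,g(x^K)$. □

Theorems 1 through 4 prove the table and the threshold stated in Section 1. Note that the rate (11) of ordinary SQP does not involve $m$.

## 4 Application to Algorithm FSQP′

Algorithm **FSQP′** uses only information supplied by $\mathsf V$, so (5) limits every deterministic refinement that keeps this property. We now show that the algorithm as stated in [8, Section 2] is exponentially far from that limit.

At a feasible $x$, given $H\succ0$ and a tilting parameter $\eta\ge0$, it computes $(d,\gamma)$ from
$$\min\ \tfrac12\langle d,Hd\rangle+\gamma\quad\text{s.t.}\quad\langle\nabla f(x),d\rangle\le\gamma,\quad g_j(x)+\langle\nabla g_j(x),d\rangle\le\eta\gamma\ \ \forall j.\tag{12}$$
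The multipliers $\mu,\lambda_j\ge0$ of (12) satisfy
$$Hd+\mu\nabla f(x)+\sum_j\lambda_j\nabla g_j(x)=0,\qquad\mu+\eta\sum_j\lambda_j=1.\tag{13}$$
Let $\mathcal I$ be the set of indices $j$ active in (12). The correction $d^C$ minimizes $\frac12\langle d+d^C,H(d+d^C)\rangle+\langle\nabla f(x),d+d^C\rangle$ subject to
$$g_j(x+d)+\langle\nabla g_j(x),d^C\rangle=-\|d\|^\tau,\qquad j\in\mathcal I.\tag{14}$$
(The proof below is unchanged if the factor $\frac12$ in this objective is omitted.) The correction is replaced by zero if $\|d^C\|>\|d\|$. The next iterate is $x+td+t^2d^C$, where $t\in(0,1]$ is such that this point is feasible and $f$ does not increase.

Consider the convex problem (2) with
$$g_1(x)=\rho\psi(u)-y_1,\qquad g_j(x)=-y_j\quad(j\ge2).\tag{15}$$
It belongs to $\mathcal P(m,\delta)$. The identity, and every Hessian of its Lagrangian with nonnegative multipliers, has the form $\operatorname{diag}(\theta,I)$ with $\theta\ge1$.

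**Theorem 5.** *Let $\tau\in(2,3)$, and let $m$ be sufficiently large in terms of $\tau$. Apply the above iteration to (15) from $x_0=0$, with matrices $H_k=\operatorname{diag}(\theta_k,I)$, $\theta_k\ge1$. For any tilting parameters and any permitted step lengths, at least $c\sqrt\delta\,m^{1/(2\tau)}$ iterations are needed to reach a $\frac18$-solution.*

*Proof.* Write $d_j$ for the $y_j$-component of $d$. By uniqueness of the subproblem solutions, the components $y_2,\dots,y_m$ are equal in every iterate, and likewise in $d$ and $d^C$. By (3), $\|x\|\le3$, so $0\le y_j\le3/\sqrt{m-1}$ for $j\ge2$. Since $(0,0)$ is feasible for (12), we have $\frac12\|d\|^2\le-\gamma\le\sqrt2\|d\|$, so $\|d\|\le3$.

Define $h\le1$ by $h^\tau=10/\sqrt{m-1}$, and put $\omega=-\eta\gamma\ge0$. From $y_j+d_j\ge\omega$ for $j\ge2$ and $\|x+d\|\le6$, we get $\omega\le h^\tau$.

*The correction is discarded whenever $\|d\|>h$.* In this case $\eta\le2\omega/\|d\|^2\le2h^{\tau-2}$, which tends to zero as $m\to\infty$. Suppose that the indices $j\ge2$ are not in $\mathcal I$. By (13), $\lambda_1=d_1+\mu(y_1+m^{-1/2})\le5$, and so $1-\mu\le5\eta$. For large $m$ and $j\ge2$, (13) then gives
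$$y_j+d_j=(1-\mu)y_j-\mu/\sqrt m<0,$$
contradicting (12). Thus all $j\ge2$ lie in $\mathcal I$. By (14), $\|x+d+d^C\|\ge\sqrt{m-1}\,\|d\|^\tau>10$, whence $\|d^C\|>4>\|d\|$.

*The first constraint keeps little slack.* Suppose that $u\le1/4$, and define the affine function $\sigma(\xi)=-g_1(x)-\langle\nabla g_1(x),\xi\rangle$.

If $1\in\mathcal I$, then $\sigma(d)=\omega\le h^2$. If in addition the correction is kept, then $\|d\|\le h$, and (14) gives
$$\sigma(d+d^C)=\big[g_1(x+d)+\sigma(d)\big]+\|d\|^\tau\le2h^2,$$
because the bracket is a second-order Taylor remainder.

If $1\notin\mathcal I$, the $(u,y_1)$-parts of $d$ and of $d+d^C$ are nonnegative multiples of $((1-u)/\theta,\,-y_1-m^{-1/2})$. This vector has nonnegative inner product with $(\rho\psi'(u),-1)$. So both $\sigma(d)$ and $\sigma(d+d^C)$ are at most $\sigma(0)$.

The step $\xi=(t-t^2)d+t^2(d+d^C)$ is a convex combination of $0$, $d$ and $d+d^C$. In all cases, therefore, $\sigma(\xi)\le\max\{-g_1(x),2h^2\}$. Writing $x^+=(u^+,y^+)$ for the next iterate, we also have
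$$\sigma(\xi)=-g_1(x^+)+\rho\big[\psi(u^+)-\psi(u)-\psi'(u)(u^+-u)\big].$$
Both summands are nonnegative. Since $g_1(0)=0$, induction shows that both are at most $2h^2$ at every step up to and including the first with $u^+>1/4$.

*Conclusion.* On $[\frac18,\frac14]$ we have $\psi''\ge c$. If $u<u^+$ and $[u,u^+]$ meets this interval in a segment of length $D$, the second summand is at least $c\rho D^2/2$. Hence $D\le Ch/\sqrt\rho$, and crossing the interval takes at least $c\sqrt\rho/h$ steps.

A feasible point has $y\ge0$, so $\|y+e\|\ge1$. By Lemma 1, a $\frac18$-solution then has $(u-1)^2<\frac12$, so $u>\frac14$. The interval must therefore be crossed. □

For the value $\tau=2.5$ used in [8], the bound is of order $m^{1/5}$. Algorithm **RC** needs $O(\log m)$ evaluations on the same problem.

## 5 Discussion

The lower bounds do not rely on a failure of the regularity conditions in [8]. In $\mathcal P(m,\delta)$ the constraint gradients are linearly independent everywhere, and $L(\cdot,\lambda^*)$ is strongly convex. Strict complementarity can also be arranged in Theorems 1 through 3. When one of the constructions defeats a method, $x^*$ is not among the finitely many points processed. From each constraint that is active at $x^*$ with zero multiplier, subtract a sufficiently small smooth bump that is positive at $x^*$ and supported away from those points and the origin. The problem stays in the class, and neither the KKT pair nor the answers change.

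The source of the cost is geometric. Uniform linear independence provides a unit direction that decreases every constraint at a rate of order $m^{-1/2}$, and the nonnegative orthant shows that this is best possible. A model error of small Euclidean norm may still be concentrated in one unknown constraint. Protecting all constraints against it takes a displacement $\sqrt m$ times larger than the error. Our bounds are thus tied to the Euclidean normalization. They say nothing about classes in which a unit direction decreases all constraints at a rate independent of $m$.

Several other restrictions should be noted.

- The lower bounds concern deterministic methods, and the constraints in Theorems 1 through 3 need not be convex.
- The upper bounds require small $\delta$, so they are local results. We have not proved a lower bound matching their dependence on $\varepsilon$.
- Theorem 5 concerns the algorithm as stated in [8]. The implementation described there uses quasi-Newton matrices, a separate tilt for each constraint and special handling of affine constraints. Theorem 1 applies to it, but Theorem 5 does not.

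## 6 Conclusions

On uniformly regular problems, deterministic methods cannot combine exact feasibility with an evaluation count independent of the number of constraints. With the information that **FSQP′** uses at infeasible points, its polynomial worst case can be reduced to $\Theta(\log m)$ at fixed accuracy, and no further. Reaching that order requires logarithmically many infeasible evaluations, and tests that stop at the first violation cannot replace them. It remains open whether randomization or convexity of the constraints changes these orders.
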